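# Integrated Observations Separate Volatility from Jumps Better than Direct Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the integrated jump-diffusion model the return is latent and is replaced by its local means. We ask what this replacement costs when the Brownian variance must be separated from jumps of activity $r$. The cost is negative: the minimax risk is asymptotically $3^{-(2-r)/4}$ times the risk under exact observation of the return at the same times. For a general averaging window the factor is $(1-2E|U-U'|)^{(2-r)/4}$, where $U,U'$ are independent draws from the window. Point sampling is therefore the worst window. At a fixed sampling interval and with smooth jump laws, integrated observations give a strictly faster polynomial rate.

## 1. Introduction

Following Nicolau [9], Song, Chen and Wang [10] model an asset price $Y$ and its return $X$ by

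$$dY_t=X_t\,dt,\qquad dX_t=\mu(X_{t-})dt+\sigma(X_{t-})dW_t+\int c(X_{t-},z)\,\tilde p(dt,dz). \tag{1.1}$$

Here $\tilde p$ is a compensated Poisson measure with intensity $\Pi(dz)dt$, independent of $W$. Only $Y$ is sampled, so they use the proxy $\widetilde X_i=(Y_{i\Delta}-Y_{(i-1)\Delta})/\Delta$ in place of $X_{i\Delta}$. They estimate the sum $\sigma^2+\int c^2d\Pi$, with emphasis on infinite activity jumps. How much accuracy does the proxy lose if the two terms of this sum are to be separated?

Two published results are closest to this question. Without jumps, Gloter and Gobet [4] proved that local means carry the same asymptotic information about a volatility parameter as point samples, whatever the window. With jumps of activity $r>1$ and point samples on a fixed interval, Jacod and Reiß [6] found the minimax order $(n\log n)^{-(2-r)/2}$ over Lévy processes. One might thus expect the proxy to lose nothing at best. We show that it gains.

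The contribution has three parts.

First, we find the exact limiting ratio of the minimax risks under averaged and direct observation, for every window contained in one sampling interval. It is below one unless the window is a point mass. The coefficients may depend on the state.

Second, we identify the mechanism. The difference $\widetilde X_{i+1}-\widetilde X_i$ has Brownian variance $\frac23\sigma^2\Delta$, which is the reason for the correction factor $\frac32$ in [10]. But a jump near time $i\Delta$ passes into this difference undamped. The best linear filter lowers $\frac23$ to $1/\sqrt3$. We prove that jumps at these favourable times can be exploited fully, and that no procedure does better.

Third, at a fixed sampling interval the same mechanism improves the exponent of the minimax rate.

Several ideas are borrowed.

- The duality between estimators and two-point bounds follows Donoho and Liu [3].
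- The representation of a score through a weight on the underlying noise is in the spirit of [4].
- Matching two Lévy exponents at low frequencies comes from [6], and the pilot estimator is modelled on [7].
- Multiplicative deconvolution for Lévy moving averages appears in [1].
- The number $\beta$ below is Berglund's motion blur coefficient [2].
- The role of the inverse covariance matrix resembles its role in sparse signal detection [5].

No theorem of [10] is used.

Section 2 gives the estimator and the main results. Section 3 evaluates the gain in examples. The proofs are in the Appendix.

## 2. Filtered estimators and large sample properties

Let $X_0=0$ and $T=n\Delta$. A *window* is a known probability measure $\varrho$ on $(0,1]$. We observe

$$\widetilde X_i=\int X_{(i-1+u)\Delta}\,\varrho(du),\qquad i=1,\dots,n,$$

and estimate $\Sigma=T^{-1}\int_0^T\sigma^2(X_t)dt$. The uniform window gives the proxy of [10], and $\varrho=\delta_1$ gives direct observation. With $\Phi(u)=\varrho((0,u))$ and $U,U'$ independent of law $\varrho$, put

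$$\beta=\int_0^1\Phi(1-\Phi)\,du=\tfrac12E|U-U'|,\qquad \kappa=(1-4\beta)^{-1/2}.$$

Since $\Phi(0+)=0$, we have $\beta<1/4$. Also $\kappa\ge1$, with equality only for point masses. The uniform window has $\kappa=\sqrt3$.

Let $B_j(t)$ equal $\Phi(t-j+1)$ on $(j-1,j]$, equal $1-\Phi(t-j)$ on $(j,j+1]$, and vanish elsewhere. Let $\bar\sigma$ be an upper bound for $|\sigma|$. For a constant $\kappa'$ close to $\kappa$, rescale by

$$\varsigma^2=\bar\sigma^2\Delta/\kappa',\qquad \bar X_t=X_{t\Delta}/\varsigma .$$

With $\widetilde X_0=0$, Fubini's theorem gives

$$\widetilde X_{j+1}-\widetilde X_j=\varsigma\int_0^\infty B_j\,d\bar X,\qquad 0\le j<n. \tag{2.1}$$

A *filter* is a finite linear combination $g$ of the $B_j$, and $\|g\|$ is its $L^2$ norm. If $g$ is spanned by $B_1,\dots,B_{M-1}$, then

$$V_i(g)=\int g(t-iM)\,d\bar X_t,\qquad 0\le i<N=\lfloor n/M\rfloor,$$

is observable. The estimator has the form

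$$\widehat\Sigma=\frac{\bar\sigma^2}{\kappa'}\Big(\frac1N\sum_{i<N}Q_i-b\Big),\qquad Q_i=\hat v_i+\int F_{-\hat v_i\|g\|^2}\big(V_i(g)\big)\,\Lambda(dg). \tag{2.2}$$

Here $\hat v_i$ is a pilot estimate of the rescaled variance and $\Lambda$ is a signed mixture of filters (Lemma 1). The function $F_{-\tau}$ is the deconvolution of a function $F$ (Lemma 4) by the $N(0,\tau)$ law. The constant $b$ is a deterministic bias correction.

**Assumption 1.** For known constants $r\in(0,2)$, $A,\bar\sigma,D>0$ and $D_1\ge0$, and all $x,y$,

$$\sigma^2(x)\le\bar\sigma^2,\qquad \int|c(x,z)|^r\,\Pi(dz)\le A,\qquad \mu^2(x)+\int c^2(x,z)\,\Pi(dz)\le D,$$

$$|\mu(x)-\mu(y)|^2+|\sigma(x)-\sigma(y)|^2+\int|c(x,z)-c(y,z)|^2\,\Pi(dz)\le D_1|x-y|^2 .$$

**Remark 2.1.** The jumps may be asymmetric and of infinite activity. No ergodicity is needed.

**Assumption 2.** $\Delta=n^{-\gamma+o(1)}$, and either

1. $\gamma=1$ and $1<r<2$; or
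2. $D_1=0$, $0<\gamma\le1$ and $\gamma(2-r)<1$.

**Remark 2.2.** The first case covers fixed and slowly growing horizons. The second covers long horizons with constant coefficients, and includes jumps of finite variation. In both cases

$$\epsilon:=\Delta^{1-r/2}=n^{-e+o(1)}\qquad\text{for some }0<e<1/2 .$$

Let $\mathcal R_n(\varrho)=\inf\sup E|\widehat\Sigma-\Sigma|$. The infimum is over all estimators, and the supremum is over all $(\mu,\sigma,c,\Pi)$ satisfying Assumption 1.

Write $L=\log n$ and $w(t)=(1+t^2)^{-2}$, and let $\phi$ be the standard normal density. For even $h$ put $f_h=h*\phi-(h*\phi)(0)$, and define

$$\operatorname{osc}f=\sup_{0<|x|\le L}\frac{f(x)_+}{|x|^r}+\sup_{0<|x|\le L}\frac{f(x)_-}{|x|^r},$$

$$\Omega_n=\inf\Big\{\operatorname{osc}f_h:\ f_h''(0)=2,\ \int h^2(\phi+\epsilon w)\le n\epsilon^2\Big\}. \tag{2.3}$$

This number does not depend on the window, and $\Omega_n\asymp L^{r/2-1}$ by Lemma 4.

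**Theorem 2.3.** *Under Assumptions 1 and 2, for every window,*

$$\mathcal R_n(\varrho)\sim\frac A2\Big(\frac{\bar\sigma^2\Delta}{\kappa}\Big)^{1-r/2}\Omega_n .$$

*Consequently*

$$\frac{\mathcal R_n(\varrho)}{\mathcal R_n(\delta_1)}\longrightarrow\big(1-2E|U-U'|\big)^{(2-r)/4}.$$

*For the integrated observations of model (1.1), the limit is $3^{-(2-r)/4}$.*

**Remark 2.4.** The proof uses the sample size and $\epsilon$ only up to constant factors. The same formula therefore holds for point samples at step $\Delta/\kappa$ over the same horizon. In this problem, $n$ local means are worth $\kappa n$ point samples. This does not contradict the data processing inequality, because the local means are not functions of $(X_{i\Delta})$.

Now fix $\Delta$ and $\alpha>0$. Let $X$ be $\sigma W$ plus a compensated compound Poisson process whose Lévy measure $\Pi$ satisfies

$$\sigma^2\le\bar\sigma^2,\qquad |\widehat\Pi(u)|\le Ae^{-\alpha u^2/2}\quad(u\in\mathbb R),$$

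where $\widehat\Pi(u)=\int e^{iuz}\Pi(dz)$. This nonparametric class contains Gaussian jump laws, the type simulated in [10]. Let $\mathcal R_n^*(\varrho)$ be the minimax mean absolute error for $\sigma^2$ over the class.

**Theorem 2.5.** *For direct observations ($\kappa=1$) and integrated observations ($\kappa=\sqrt3$),*

$$\mathcal R_n^*(\varrho)=n^{-\frac{\alpha}{2(\alpha+\bar\sigma^2\Delta/\kappa)}+o(1)} .$$

**Remark 2.6.** Both theorems are asymptotic and concern worst-case risk. We do not evaluate $\Omega_n$ in closed form, but it cancels from the ratio. State-dependent coefficients are covered only when $T=n^{o(1)}$.

## 3. Numerical illustration

The table evaluates the limiting ratio in Theorem 2.3; no simulation is involved. For the mean of $k$ equally spaced points, $\kappa=k\sqrt{3/(k^2+2)}$. The columns with $r\le1$ refer to the second case of Assumption 2.

| Window | $\kappa$ | $r=0.5$ | $r=1$ | $r=1.5$ |
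|---|---|---|---|---|
| One point | $1$ | 1 | 1 | 1 |
| Mean of two points | $\sqrt2$ | 0.771 | 0.841 | 0.917 |
| Mean of five points | $5/3$ | 0.682 | 0.775 | 0.880 |
| Uniform | $\sqrt3$ | 0.662 | 0.760 | 0.872 |

Five-minute averages, as in [10], are thus worth exact observations of $X$ taken every 173 seconds. In Theorem 2.5 with $\alpha=\bar\sigma^2\Delta$, the exponent rises from $0.25$ to about $0.317$.

Averaging does not make every jump more visible. For the uniform window, formula (4.1) below shows that a jump at position $u$ within a sampling interval has squared signal-to-noise ratio $\sqrt3-6(\sqrt3-1)u(1-u)$, relative to direct observation. This function has mean one over $[0,1]$. The theorems say that its maximum, not its mean, governs the risk.

## 4. Appendix

Throughout, $\xi$ is standard normal. Constants $C$ may depend on the fixed parameters and on tuning constants, but not on $n$ or on the model within the class.

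### 4.1 Some technical lemmas with proofs

We have $\|B_j\|^2=1-2\beta$ and $\langle B_j,B_{j+1}\rangle=\beta$. The number $q=(\kappa-1)/(\kappa+1)\in[0,1)$ satisfies $\beta(1+q)^2=q$ and $1-2\beta(1+q)=1/\kappa$. Hence the functions $g_K=\sum_{|j|\le K}(-q)^{|j|}B_j$ converge in $L^2$ to a limit $g_\infty$ with

$$\langle g_\infty,B_j\rangle=\kappa^{-1}1_{\{j=0\}},\qquad \|g_\infty\|^2=1/\kappa . \tag{4.1}$$

Moreover $|g_K|\le1$ and $g_K(0+)=1$.

The *occupation measure* $\pi_g$ of a filter is the image of Lebesgue measure on $\{g\ne0\}$ under $|g|$.

**Lemma 1.** *Let $0<\kappa'<\kappa$ and $\eta_0>0$. There are an integer $M$, a number $\tau_0<1$ and a finite signed measure $\Lambda$ on filters spanned by $B_1,\dots,B_{M-1}$ with the following properties. Each filter satisfies $|g|\le1$ and $\kappa'\|g\|^2\le\tau_0$. The measure $\omega=\int\pi_g\,\Lambda(dg)$ satisfies*

$$\int\lambda^2\,\omega(d\lambda)=1,\qquad \int\lambda^r\,|\omega|(d\lambda)\le1+\eta_0 .$$

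*Proof.* Let $g$ be a translate of $g_K$, with $K$ so large that $\kappa'\|g\|^2<1$. Put $\lambda_0=(2\kappa)^{-1/2}$. For $f\in L^1(\lambda_0,1)$ the measure $\int\pi_{\lambda g}f(\lambda)d\lambda$ is absolutely continuous. We claim that the restrictions of these measures to $(\lambda_0,1)$ are dense in $L^1(\lambda_0,1)$.

Suppose that $G\in L^\infty(\lambda_0,1)$ annihilates them all, and extend $G$ by zero. Then $\int G(\lambda u)\pi_g(du)=0$ for almost every $\lambda\in(\lambda_0,1)$. In logarithmic coordinates, this says that a convolution on the half-line vanishes on $(0,\log(1/\lambda_0))$. The two factors are $x\mapsto G(\lambda_0e^x)$ and the image of $\pi_g$ under $-\log$. The support of the second factor starts at $0$, because $\operatorname{ess\,sup}|g|=1$. By Titchmarsh's theorem [11], the left endpoints of supports add under convolution. Hence $G=0$, which proves the claim.

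Choose $f$ so that the restriction is close in $L^1$ to a probability density concentrated near $1$. The remaining part of the measure lies on $(0,\lambda_0]$. It can be cancelled exactly, because

$$\pi_{\lambda(B_1+B_2)}-\pi_{\lambda B_1}=\delta_\lambda,$$

and for $\lambda\le\lambda_0$ both filters have squared norm at most $2\lambda_0^2=1/\kappa$. Finally, divide by $\int\lambda^2d\omega$, which is as close to $1$ as we wish. ∎

**Lemma 2.** *Let $\kappa^*>\kappa$. There are an integer $M$ and functions $\psi_s$, $s>0$, supported in $[s-M,s+M]\cap[0,\infty)$, such that*

$$\langle\psi_s,B_j\rangle=B_j(s)\quad\text{for all }j .$$

*They satisfy $\|\psi_s\|^2=\kappa^*$ for $s>M$, and $\|\psi_s\|$ is a positive constant for $s\le M$.*

*Proof.* On $(0,1]$, either $\Phi=0$, or $1$ and $\Phi$ are linearly independent in $L^2$. So some $\chi$ in their span, extended by zero, satisfies $\langle\chi,B_j\rangle=1_{\{j=0\}}$. Put

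$$\psi=\kappa g_K-\sum_j\big(\kappa\langle g_K,B_j\rangle-1_{\{j=0\}}\big)\chi(\cdot-j).$$

By (4.1), only the terms with $|j|\in\{K,K+1\}$ can be nonzero, and they tend to zero as $K\to\infty$. Thus $\langle\psi,B_j\rangle=1_{\{j=0\}}$, and $\|\psi\|^2<\kappa^*$ for large $K$.

Take $M=K+3$. For $s=k+u$ with $k$ an integer and $0<u\le1$, set

$$\psi_s=(1-\Phi(u))\,\psi(\cdot-k)+\Phi(u)\,\psi(\cdot-k-1),$$

using $\chi$ instead of $\psi$ when $s\le M$. By the triangle inequality, $\|\psi_s\|^2<\kappa^*$ for $s>M$. To raise the norm to the stated value, add a multiple of a function on $(k,k+1]$ that is orthogonal to $1$ and $\Phi(\cdot-k)$. ∎

**Lemma 3.** *Let $\kappa^*>\kappa$ and $0<\epsilon_0\le1$. Under $P_i$, $i=0,1$, let $\bar X$ be a Brownian motion of variance $v_i\ge\kappa^*$ plus an independent compound Poisson process with symmetric Lévy measure $\nu_i\ge\epsilon_0w(z)dz$. Put*

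$$\mathcal Df=\tfrac12(v_1-v_0)f''+\int\big(f(\cdot+z)-f\big)(\nu_1-\nu_0)(dz).$$

*The total variation distance between the two laws of the $n$ local means is at most*

$$C\Big(n\int\frac{(\mathcal D\phi)^2}{\phi+\epsilon_0w}\Big)^{1/2}+C|v_1-v_0|+C\int(z^2\wedge1)\,|\nu_1-\nu_0|(dz),$$

*where $C$ depends only on $\varrho$ and $\kappa^*$.*

*Proof.* By (2.1), the data are equivalent to $Z=\int\mathbf B\,d\bar X$, where $\mathbf B=(B_0,\dots,B_{n-1})$. Interpolate $(v,\nu)$ linearly to obtain laws $P_t$, $0\le t\le1$.

It suffices to bound $\frac d{dt}E_tH(Z)$ for real trigonometric polynomials with $|H|\le1$, since these determine the total variation distance. The Lévy–Khintchine formula gives

$$\frac d{dt}E_tH(Z)=\int_0^nE_t\Big[\mathcal D\big\{y\mapsto H(Z+y\mathbf B(s))\big\}(0)\Big]ds. \tag{4.2}$$

Under $P_t$, write $\bar X$ as a sum of three independent parts: $\sqrt{\kappa^*}\,W$, the jumps of a Poisson measure $\mathcal N$ with intensity $\epsilon_0w(z)\,dz\,ds$, and a remainder. Set

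$$\zeta_s=\sqrt{\kappa^*}\,\|\psi_s\|^{-2}\int\psi_s\,dW .$$

By Lemma 2, the covariance of $\zeta_s$ with the Gaussian part of $Z$ is $\mathbf B(s)\operatorname{Var}\zeta_s$. Hence $Z-\zeta_s\mathbf B(s)$ is independent of $\zeta_s$. The integrand in (4.2) is therefore $\int G_s\,\mathcal D\phi_s$, where $\phi_s$ is the density of $\zeta_s$ and

$$G_s(y)=E_tH\big(Z+(y-\zeta_s)\mathbf B(s)\big).$$

For $s\le M$, bound the integrand by $\|\mathcal D\phi_s\|_{L^1}$. As the $\nu_i$ are symmetric, this gives the last two terms of the lemma.

For $s>M$ we have $\phi_s=\phi$. Put $p=\phi+\epsilon_0\,w*\phi$ and $k=\mathcal D\phi/p$. The integrand becomes

$$E_t\big[k(\zeta_s)H(Z)\big]+\epsilon_0\int E_t\big[k(\zeta_s+z)H(Z+z\mathbf B(s))\big]w(z)\,dz .$$

Adding a point $(s,z)$ to $\mathcal N$ adds $z\mathbf B(s)$ to $Z$. By the Mecke formula [8, Theorem 4.1], the integral over $M<s\le n$ thus equals $E_t[H(Z)S]$, where

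$$S=\int_M^nk(\zeta_s)\,ds+\int_M^n\!\!\int k(\zeta_s+z)\,\mathcal N(ds,dz).$$

Split $S$ into the contributions of unit intervals. These are centred, because $\int kp=\int\mathcal D\phi=0$. They are $(2M+1)$-dependent, and each has second moment at most $C\int k^2p$. Hence $E_tS^2\le Cn\int(\mathcal D\phi)^2/p$. The inequality $w*\phi\ge w/C$ completes the proof. ∎

Put $N_1=\sqrt n\,\epsilon$ and $N_2=\sqrt{n\epsilon}$. For large $n$, $N_1\le N_2\le\sqrt n$, and $N_1$ grows like a positive power of $n$.

**Lemma 4.** *Under Assumption 2, $\Omega_n\asymp L^{r/2-1}$. For each $\vartheta\in(0,1)$ there are $\eta>0$ and $\theta<1$ such that the following holds for large $n$. There are an even real entire function $F$, with $F(0)=0$ and $F''(0)=2$, and numbers $m_\pm\ge0$, with*

$$m_++m_-\le(\vartheta^{r-2}+o(1))\,\Omega_n,$$

*such that for all real $x,y$,*

$$-m_-|x|^r\le F(x)\le m_+|x|^r, \tag{4.3}$$

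$$|F^{(j)}(x+iy)|\le CL^{j/2}e^{\sqrt L|y|+2y^2}\qquad(j\le4), \tag{4.4}$$

$$|F(x+iy)|+|F'(x+iy)|\le Cn^{-\eta}\min\big(N_1e^{x^2/2},N_2\big)\,e^{\theta y^2/2}. \tag{4.5}$$

*Proof.* Define $u>0$ by $e^{u^2}=n\epsilon^2$. The function $h(t)=-2u^{-2}e^{u^2/2}\cos ut$ is admissible in (2.3) for large $n$, and $f_h(x)=2u^{-2}(1-\cos ux)$. Hence $\Omega_n\le CL^{r/2-1}$.

Now take an admissible $h$ with $\operatorname{osc}f_h\le\Omega_n+1/n$. We have $\int h^2\phi\le N_1^2$ and $\int h^2w\le N_2^2$. The Cauchy–Schwarz inequality gives

$$|f_h(x+iy)|\le C\min\big(N_1e^{x^2/2},\,N_2(1+x^2)\big)e^{y^2/2}.$$

Set $\delta=(1-\vartheta^2)/4$ and $F(z)=\vartheta^{-2}f_h(\vartheta z)e^{-\delta z^2}$. With $\theta_0=(1+\vartheta^2)/2<1$,

$$|F(x+iy)|\le C\min\big(N_1e^{\vartheta^2x^2/2},\,N_2e^{-\delta x^2/2}\big)e^{\theta_0y^2/2}. \tag{4.6}$$

For real $|x|>L$, this is at most $1/n$. For $|x|\le L$, use the bound on $\operatorname{osc}f_h$. We obtain (4.3) with

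$$m:=m_++m_-\le\vartheta^{r-2}(\Omega_n+1/n)+2/n,$$

and also $|F|\le C$ on the real line.

On the line $y=\sqrt L$, (4.6) gives $|F|\le Ce^L$. The three lines theorem and symmetry yield

$$|F(x+iy)|\le Ce^{\sqrt L|y|}\qquad(|y|\le\sqrt L). \tag{4.7}$$

For $|y|\ge\sqrt L$, (4.6) gives $|F|\le Ce^{y^2}$. Cauchy's estimates on circles of radius $L^{-1/2}$ prove (4.4).

Choose $\alpha_0\in(0,1)$ with $N_1\ge n^{2\alpha_0}$. For $|y|\le\alpha_0\sqrt L$, (4.7) gives $|F|\le Cn^{-\alpha_0}N_1$. For larger $|y|$, replacing $\theta_0$ in (4.6) by some $\theta_1\in(\theta_0,1)$ gains the factor $n^{-(\theta_1-\theta_0)\alpha_0^2/2}$. So, for some $\eta>0$,

$$|F(x+iy)|\le Cn^{-\eta}\min\big(N_1e^{\vartheta^2x^2/2},N_2\big)e^{\theta_1y^2/2}.$$

Cauchy's estimate on unit circles gives (4.5) for any $\theta\in(\theta_1,1)$.

Finally, apply the three lines theorem on $0\le y\le\sqrt L$ to $F(z)/(z+iL^{-1/2})^r$. This function is bounded by $m$ on the lower edge and by $Ce^L$ on the upper edge. Therefore $|F|\le CL^{-r/2}m^{1-1/L}$ on the circle $|z|=L^{-1/2}$, and

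$$2=F''(0)\le CL^{1-r/2}m^{1-1/L}.$$

Thus $m\ge L^{r/2-1}/C$. The same lower bound follows for $\Omega_n$, and the terms $1/n$ above are $o(\Omega_n)$. ∎

**Deconvolution.** For $s\ge-1$ define $F_s(t)=EF(t+\sqrt s\,\xi)$, with $\sqrt s=i\sqrt{|s|}$ when $s<0$. By (4.5) the expectation converges absolutely, and it is real for real $t$. The mean value property of entire functions gives

$$EF_{-\tau}(t+\sqrt{\tau'}\xi)=F_{\tau'-\tau}(t),\qquad 0\le\tau,\tau'\le1. \tag{4.8}$$

For $0<\tau\le1$ and any real $x$, a shift of contour gives

$$F_{-\tau}(t)=(2\pi\tau)^{-1/2}\int F(x+iy)\,e^{(x+iy-t)^2/(2\tau)}\,dy,$$

and likewise for $F'$. Taking $x=t/(1+\tau)$ and $x=t$ in turn, (4.5) yields

$$|F_{-\tau}(t)|+|F_{-\tau}'(t)|\le Cn^{-\eta}\min\big(N_1e^{t^2/(2+2\tau)},N_2\big),\qquad0\le\tau\le1. \tag{4.9}$$

Taylor's formula and (4.4) give, on the real line,

$$\big|F_s-F-\tfrac s2F''\big|\le CL^2s^2\qquad(|s|\le2/L). \tag{4.10}$$

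### 4.2 The proof of Theorem 2.3

The spot variance of $\bar X$ is $v=\kappa'\sigma^2/\bar\sigma^2\le\kappa'$. Its spot Lévy measure $\nu$ satisfies

$$\int|z|^r\,\nu(dz)\le a:=A\Delta\varsigma^{-r}\asymp\epsilon .$$

An error $a\Omega_n/2$ in $v$ corresponds to an error $\frac A2\varsigma^{2-r}\Omega_n$ in $\sigma^2$. It therefore suffices to obtain the bound $a\Omega_n/2$ from above for $\kappa'<\kappa$ and from below for $\kappa'>\kappa$, up to factors arbitrarily close to one.

**Upper bound.** Fix $\kappa'\in(\kappa/2,\kappa)$. Take $M,\Lambda,\omega,\tau_0$ from Lemma 1 and $F$ from Lemma 4. Block $i$ is the interval $(iM,(i+1)M]$. Let $v_i,\nu_i$ be the spot characteristics at its start, and let $E_i,P_i$ denote conditioning on the past at that time.

*Step 1: freezing the coefficients.* Within a block, $X$ moves by $O(\sqrt\Delta)$ in conditional $L^2$. Assumption 1 and the Itô isometry give

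$$V_i(g)=\sqrt{v_i}\,\|g\|\,\xi+J+R,\qquad E_iR^2\le CD_1\Delta .$$

Here $J$ is the integral of $g$ against the frozen drift and jump part, and is conditionally independent of $\xi$.

With jumps truncated at $1$, the frozen drift is $O(\epsilon+\sqrt\Delta)$. Indeed,

$$\int_{|z|>1}|z|\,d\nu_i\le\Delta\varsigma^{-1}\big(D+A\max(1,\varsigma^{1-r})\big).$$

Also $\int(z^2\wedge1)d\nu_i\le a$. Treating large and small jumps separately, we find

$$P_i(|J|+|R|>2)\le C\epsilon. \tag{4.11}$$

Applying Dynkin's formula once, and then twice for even $G$, gives

$$E_iG(J)=G(0)+O\big((\epsilon+\sqrt\Delta)\|G\|_{C^2}\big), \tag{4.12}$$

$$E_iG(J)=G(0)+\iint\big(G(\lambda z)-G(0)\big)\pi_g(d\lambda)\,\nu_i(dz)+O\big((\epsilon^2+\Delta)\|G\|_{C^4}\big). \tag{4.13}$$

*Step 2: the pilot.* Assumption 2 implies $\sqrt{D_1\Delta}\le C\epsilon$. Hence, by (4.13),

$$E_i\cos V_i(B_1)=e^{-v_i\|B_1\|^2/2}+O(\epsilon).$$

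Let $k=\lceil\sqrt n\rceil$. For $i\ge k$, let $\hat v_i\in[0,\kappa']$ minimise

$$\Big|e^{-v\|B_1\|^2/2}-\frac1k\sum_{l=i-k}^{i-1}\cos V_l(B_1)\Big|$$

over $v$. Put $\hat v_i=0$ for $i<k$. Orthogonality of martingale differences and the Lipschitz condition give, for $i\ge k$,

$$|\hat v_i-v_i|\le C\epsilon+\delta_i,\qquad E\delta_i^2\le C(1/k+D_1k\Delta)\le n^{-1/2+o(1)}.$$

Call block $i$ *good* if $|\hat v_i-v_i|\le1/L$. This event is determined at the start of the block. The expected fraction of bad blocks is at most $n^{-1/2+o(1)}$, and

$$\frac1N\sum_iE(\hat v_i-v_i)^2\le C\epsilon^2+n^{-1/2+o(1)}. \tag{4.14}$$

*Step 3: moment bounds.* Put $\tau=\hat v_i\|g\|^2$ and $\tau'=v_i\|g\|^2$. Both are at most $\tau_0<1$. Let $\Gamma$ be the right side of (4.9) at $t=\sqrt{\tau'}|\xi|+|J|+|R|$. Then

$$|F_{-\tau}(V_i(g))|\le\Gamma,\qquad \big|F_{-\tau}(V_i(g))-F_{-\tau}(\sqrt{\tau'}\xi+J)\big|\le|R|\,\Gamma .$$

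Use the first bound in (4.9) where $|J|+|R|\le2$, and the second elsewhere. By (4.11), on every block,

$$E_i\Gamma\le Cn^{-\eta}(N_1+\epsilon N_2)\le Cn^{-\eta}N_1 .$$

On good blocks, $\tau'/(1+\tau)\le\tau_0/(1+\tau_0)+2/L$, which stays below $1/2$. There we also have

$$E_i\Gamma^2\le Cn^{-2\eta}(N_1^2+\epsilon N_2^2)\le Cn^{-2\eta}N_1^2 .$$

Three contributions to $N^{-1}\sum Q_i$ can now be bounded in $L^1$.

- Bad blocks contribute at most $n^{-1/2+o(1)}(1+n^{-\eta}N_1)$.
- The martingale differences $Q_i-E_iQ_i$ on good blocks contribute at most $Cn^{-\eta}N_1/\sqrt N\le Cn^{-\eta}\epsilon$.
- Dropping $R$ on good blocks changes $E_iQ_i$ by at most $Cn^{-\eta}N_1\sqrt{D_1\Delta}=Cn^{-\eta}\epsilon\sqrt{D_1T}$.

By Assumption 2, each is $O(\epsilon n^{-\eta'})$ for some $\eta'>0$.

*Step 4: the bias.* On a good block put $s=\tau'-\tau=(v_i-\hat v_i)\|g\|^2$, so that $|s|\le2/L$. Apply (4.8) and (4.10), then (4.13) to $F$ and (4.12) to $F''$. Using (4.4), we obtain

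$$E_iF_{-\tau}(\sqrt{\tau'}\xi+J)=s+\iint F(\lambda z)\,\pi_g(d\lambda)\nu_i(dz)+O\big(L^2(s^2+\epsilon^2+\Delta)\big).$$

Since $\int\|g\|^2\Lambda(dg)=\int\lambda^2d\omega=1$, the pilot cancels in (2.2). By (4.14), the average remainder is again $O(\epsilon n^{-\eta'})$, after decreasing $\eta'$. Hence

$$E\Big|\frac1N\sum_i(Q_i-v_i-b_i)\Big|\le C\epsilon n^{-\eta'},\qquad b_i=\iint F(\lambda z)\,\omega(d\lambda)\nu_i(dz).$$

By (4.3), every $b_i$ lies in the deterministic interval $[-b_-,b_+]$, where

$$b_\pm=a\Big(m_\pm\int\lambda^rd\omega_++m_\mp\int\lambda^rd\omega_-\Big).$$

Take $b=(b_+-b_-)/2$ in (2.2). The average of the $v_i$ differs from $\kappa'\Sigma/\bar\sigma^2$ by $O(\sqrt{D_1\Delta}+1/n)$ in $L^1$. This error and $\epsilon n^{-\eta'}$ are both $o(a\Omega_n)$, by Lemma 4. The risk in rescaled units is therefore at most

$$\tfrac12(b_++b_-)+o(a\Omega_n)\le\tfrac12(1+\eta_0)\big(\vartheta^{r-2}+o(1)\big)\,a\Omega_n .$$

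Let $\eta_0\downarrow0$, $\vartheta\uparrow1$ and $\kappa'\uparrow\kappa$.

**Lower bound.** Consider the Hilbert space of even functions with squared norm $(n\epsilon^2)^{-1}\int h^2(\phi+\epsilon w)$. Let $\mathcal C$ be the convex set of continuous functionals

$$h\mapsto\int f_h\,d(\pi_+-\pi_-),$$

where $\pi_\pm\ge0$ are symmetric, finitely supported in $\{0<|z|\le L\}$, and satisfy $\int|z|^rd\pi_\pm\le1$. The support function of $\mathcal C$ is $h\mapsto\operatorname{osc}f_h$.

We claim that the functional $h\mapsto\Omega_nf_h''(0)/2$ lies within distance $\Omega_n$ of $\mathcal C$. Otherwise separation gives a unit vector $h$ such that, with $t=f_h''(0)/2$,

$$\Omega_nt>\operatorname{osc}f_h+\Omega_n .$$

Then $t>1$, so $h/t$ is admissible in (2.3), and its oscillation is less than $\Omega_n$. This is a contradiction.

We can therefore choose $\pi_\pm$ such that the operator

$$\mathcal D_0f=\int\big(f(\cdot+z)-f\big)(\pi_+-\pi_-)(dz)-\tfrac12\Omega_nf''$$

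satisfies

$$n\epsilon^2\int\frac{(\mathcal D_0\phi)^2}{\phi+\epsilon w}\le4\Omega_n^2. \tag{4.15}$$

Indeed, the left side is the squared norm of the functional $h\mapsto\int h\,\mathcal D_0\phi=\mathcal D_0f_h(0)$.

Fix $\kappa'>\kappa$ and $\eta_0\in(0,1)$. Put $a'=(1-\eta_0)a$ and $\epsilon_0=\eta_0a/\int|z|^rw(z)dz$. Consider the two driftless Lévy models

$$(v_0,\nu_0)=(\kappa',\ a'\pi_-+\epsilon_0w),\qquad (v_1,\nu_1)=(\kappa'-a'\Omega_n,\ a'\pi_++\epsilon_0w).$$

Both have $\int|z|^rd\nu_i\le a$. In original units their Lévy measures have second moment $O(aL^{2-r})\to0$. So both satisfy Assumption 1 for large $n$.

Their generators differ by $a'\mathcal D_0$. Lemma 3 with $\kappa^*=(\kappa+\kappa')/2$, together with (4.15), bounds the total variation distance by $C(\Omega_n+a)\to0$. Every estimator of $v$ thus has risk at least $(1-o(1))a'\Omega_n/2$ under one of the two models. Let $\eta_0\downarrow0$ and $\kappa'\downarrow\kappa$. ∎

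### 4.3 The proof of Theorem 2.5

**Upper bound.** Put $\Psi(u)=\sigma^2u^2/2+\Pi(\mathbb R)-\operatorname{Re}\widehat\Pi(u)$. For a filter $g$,

$$I_u(g):=\int\Psi(ug(t))\,dt=-\Delta^{-1}\log\big|Ee^{iu\varsigma V_0(g)}\big| .$$

Fix $\kappa'<\kappa$. Suppose that $\kappa'\|g\|^2\le1$ and $0\le u\le u_n$. The modulus on the right is then at least $C^{-1}e^{-\varsigma^2u_n^2/2}$. Estimate it by the modulus of the empirical characteristic function of the i.i.d. variables $V_i(g)$, truncated below at this bound. The resulting estimate of $I_u(g)$ has mean absolute error at most $Cn^{-1/2}e^{\varsigma^2u_n^2/2}$.

For direct observations, $I_u(B_1)=\Psi(u)$. The second difference of $\Psi$ at $u_n,u_n-1,u_n-2$ is $\sigma^2+O(e^{-\alpha(u_n-2)^2/2})$.

For integrated observations, $g_K$ is piecewise linear. It runs from $1$ to $-q$ on $[0,1]$, and $g_K(t)=-q\,g_{K-1}(|t|-1)$ for $|t|\ge1$. Therefore

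$$\frac1u\int_0^u\Psi=\frac{1+q}2\big[I_u(g_K)-I_u(qg_{K-1})\big]-\frac q2\,I_u(qB_0).$$

For large $K$, all three filters satisfy $\kappa'\|g\|^2\le1$, and we may translate them into one block. The second difference of $\int_0^u\Psi$ at the same three points is $\sigma^2(u_n-1)+O(e^{-\alpha(u_n-2)^2/2})$.

In both cases, the choice $u_n^2=L/(\alpha+\varsigma^2)$ gives risk at most $n^{-\alpha/(2(\alpha+\varsigma^2))+o(1)}$. Let $\kappa'\uparrow\kappa$.

**Lower bound.** Rescale with $\kappa'>\kappa$. The constraint becomes $|\hat\nu(u)|\le A\Delta e^{-\alpha'u^2/2}$, with $\alpha'=\alpha/\varsigma^2$.

Let $\nu_0$ be a small constant multiple of the convolution of $w$ with the $N(0,\alpha')$ law. It satisfies the constraint with $A/2$ in place of $A$, and its density is at least $w/C$.

Take a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Let $m$ be the even function with Fourier transform

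$$\hat m(u)=\tfrac12\delta u^2\chi(|u|-u_n),\qquad \delta=\delta_0u_n^{-3}e^{-\alpha'(u_n+1)^2/2}.$$

Four integrations by parts give $|m|\le C\delta u_n^3w$. For a small constant $\delta_0$, the measure $\nu_1=\nu_0+m$ therefore satisfies the constraint, and $\nu_1\ge\nu_0/2$.

Take $v_0=\kappa'-\delta$ and $v_1=\kappa'$. The operator $\mathcal D$ of Lemma 3 has symbol $-\frac12\delta u^2(1-\chi(|u|-u_n))$, which vanishes on $[-u_n,u_n]$. By Plancherel's identity,

$$\int(\mathcal D\phi)^2/w\le C\delta^2u_n^Ce^{-u_n^2}.$$

Choose $u_n^2=(1+\eta_0)L/(1+\alpha')$ with $\eta_0>0$. Lemma 3, with constant $\epsilon_0$, shows that the total variation distance tends to zero. The risk is then at least

$$\delta/C=n^{-(1+\eta_0)\alpha/(2(\alpha+\varsigma^2))+o(1)}.$$

Let $\eta_0\downarrow0$ and $\kappa'\downarrow\kappa$. ∎
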